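# GREEDY PURE PIXEL IDENTIFICATION AT THE ORDER-OPTIMAL NOISE LEVEL: A CONSTRAINED SELF-DICTIONARY PURSUIT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under the pure pixel assumption, the combinatorial self-dictionary multiple-measurement vector (SD-MMV) problem identifies the endmembers and their number whenever the noise in each pixel is below a constant fraction of $\sigma$, the smallest singular value of the endmember matrix. Greedy algorithms are far cheaper, but their guarantees lose polynomial factors in the number of endmembers or in the condition number. We show that this loss is avoidable. For $N$ linearly independent endmembers, $M$ bands and $L$ pixels, we give a deterministic greedy algorithm that matches the noise tolerance and the error of the combinatorial problem up to absolute constants. Its cost is that of the successive projection algorithm, $O(MLN)$, times logarithmic factors. It does not need $N$, only a scale parameter lying between a constant multiple of the noise level and $\sigma$. Both the tolerance and the error have optimal worst-case order. The constants are not optimized and are far from practical.

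## 1. INTRODUCTION

In blind hyperspectral unmixing, each pixel is a noisy convex combination of a few unknown spectra, called endmembers. When every endmember has a pure pixel, the task is to locate those pixels. The SD-MMV formulation [1, 2] does so by seeking the fewest pixels that represent all the others. Fu, Ma, Chan, Bioucas-Dias and Iordache [3] attacked this formulation by greedy pursuit. They dropped its nonnegativity and sum-to-one constraints and obtained two algorithms, SD-SOMP and SD-ReOMP. The first includes the successive projection algorithm (SPA), and the second resembles vertex component analysis (VCA). They proved that both succeed without noise.

Noise opens a gap between the formulation and its greedy solvers. Let $\epsilon$ bound the Euclidean norm of the noise in each pixel, and let $\kappa$ be the largest endmember norm divided by $\sigma$. The table lists guarantees up to absolute constants, with $\tilde O$ hiding logarithmic factors.

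| Method | Tolerated $\epsilon$ | Error | Computation |
|---|---|---|---|
| Exact SD-MMV [4] | $\sigma$ | $\kappa\epsilon$ | combinatorial search |
| SPA [5] | $\sigma/(\sqrt N\kappa^2)$ | $\kappa^2\epsilon$ | $O(MLN)$ |
| SPA preconditioned by SPA [6] | $\sigma/(\sqrt N\kappa^2)$ | $\kappa\epsilon$ | $O(MLN)$ |
| SPA with ellipsoidal preconditioning [7] | $\sigma/N^{3/2}$ | $\kappa\epsilon$ | semidefinite program |
| **Theorem 1** | $\sigma$ | $\kappa\epsilon$ | $\tilde O(MLN)$ |

This paper obtains the guarantee of the first row at nearly the cost of the second. As in [4], the number of endmembers is an output and one scale parameter is an input. Repeated pure pixels and nearly pure pixels are allowed. If $N$ is known, random dimension reduction lowers the cost to $\tilde O(ML+LN^2)$, which is nearly linear in the input size when $N^2\le M$. We know of no earlier algorithm that combines this tolerance with either cost.

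The constraints dropped in [3] matter here. Section 4 shows that orthogonal nulling can fail at $\epsilon=\sigma\sqrt{2/N}$, however it is boosted or linearly preconditioned. Our algorithm keeps an $\ell_1$ bound on the representation coefficients, which prevents the noise in many selected pixels from adding up.

## 2. REVIEW OF SD-MMV AND MATCHING PURSUIT

### 2.1. The Noisy SD-MMV Problem

The data $X=[\,x[1],\ldots,x[L]\,]$ follow the model

$$x[n]=As[n]+v[n],\qquad s[n]\ge0,\quad \mathbf 1^Ts[n]=1,\quad \|v[n]\|_2\le\epsilon. \tag{1}$$

The matrix $A=[a_1,\ldots,a_N]\in\mathbb R^{M\times N}$ has full column rank, and the noise is otherwise arbitrary. We make the *pure pixel assumption*: for each $i$, some $s[n]$ equals the unit vector $e_i$. In particular, $N\le\min(M,L)$. Write

$$\sigma=\sigma_{\min}(A),\qquad D=\max_i\|a_i\|_2,\qquad \kappa=D/\sigma.$$

The noisy SD-MMV problem minimizes the number of nonzero rows of $C=[c_1,\ldots,c_L]$ subject to

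$$\|x[n]-Xc_n\|_2\le2\epsilon\ \text{ for all }n,\qquad C\ge0,\qquad \mathbf 1^TC=\mathbf 1^T. \tag{2}$$

If $\epsilon<\sigma/8$, an optimal solution selects exactly $N$ pixels, which estimate the endmembers within $(8\kappa+1)\epsilon$ [4, Corollary 1]. This is our benchmark, but our proofs do not use it.

### 2.2. Matching Pursuit over a Polytope

For a positive definite matrix $E$, put $\langle x,y\rangle_E=x^TE^{-1}y$, with norm $\|\cdot\|_E$ and distance $\operatorname{dist}_E$. Increasing $E$ decreases this norm, and

$$|u^Tx|\le(u^TEu)^{1/2}\|x\|_E. \tag{3}$$

We use Gilbert's algorithm [8] to test whether $x$ is near a polytope $\mathcal C$ that contains $0$. The test $\mathrm{MP}(x,\mathcal C,E,\delta)$ starts from $z=0$ and repeats three steps.

1. Set $r=x-z$. If $\|r\|_E\le\delta$, **accept**.
2. Find $z'\in\mathcal C$ maximizing $\langle r,z'\rangle_E$. If $\langle r,z'-z\rangle_E\le\|r\|_E^2/2$, **reject**, and return $\hat r=r/\|r\|_E$ and $u=E^{-1}\hat r$.
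3. Move $z$ to the point of the segment $[z,z']$ nearest to $x$ in $\|\cdot\|_E$.

**Lemma 1** *Let $R$ bound both $\|x\|_E$ and the $E$-diameter of $\mathcal C$. The test stops within $O(1+R^2/\delta^2)$ iterations. Acceptance implies $\operatorname{dist}_E(x,\mathcal C)\le\delta$. Rejection implies*

$$u^TEu=1,\qquad u^T(x-y)>\delta/2\quad\text{for all }y\in\mathcal C. \tag{4}$$

*Proof of Lemma 1:* Step 3 does at least as well as the step length $\|r\|_E^2/(2R^2)$, which lowers $\|r\|_E^2$ by at least $\|r\|_E^4/(4R^2)$. Hence $\|r\|_E^{-2}$ grows by at least $1/(4R^2)$ per iteration. The acceptance claim is immediate. At rejection, every $y\in\mathcal C$ satisfies

$$\langle r,x-y\rangle_E=\|r\|_E^2-\langle r,y-z\rangle_E\ge\|r\|_E^2/2.$$

Dividing by $\|r\|_E>\delta$ gives (4). □

We also use the standard Frank–Wolfe bound [9, Theorem 1]. For a polytope of diameter $R$ in a Euclidean space, $k\ge1$ iterations compute the squared distance from a given point with additive error at most $4R^2/(k+2)$. Each iteration consists of one linear maximization and one move along a segment.

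## 3. CONSTRAINED PURSUIT FOR THE SD-MMV PROBLEM

The proposed method, self-dictionary constrained matching pursuit (SD-CMP), keeps a list $Y$ of selected pixels, viewed as a matrix with $K$ columns. Each round builds a norm from the current list and then selects a new list. The three subroutines are given in Secs. 3.1–3.3.

> **Algorithm 1: SD-CMP**
>
> **input:** $X$ and $\tau>0$.
>
> 1. Set $Q=1+\lceil\log_2(\max_n\|x[n]\|_2/\tau)\rceil$ and let $Y$ be empty.
> 2. For $\ell=1,2,\ldots$, set $E\leftarrow\mathrm{Metric}(Y)$ and then $Y\leftarrow\mathrm{Select}(Y,E)$. Stop when $2^\ell>2K$.
>
> **output:** $\mathrm{Refine}(Y)$.

**Theorem 1** *Let $\eta=10^{-11}$. Assume model (1), the pure pixel assumption, and $\epsilon/\eta\le\tau\le\sigma$. Then SD-CMP returns exactly $N$ pixels. After reordering, their indices $\hat n_1,\ldots,\hat n_N$ satisfy*

$$1-s_i[\hat n_i]\le25\,\epsilon/\sigma,\qquad \|x[\hat n_i]-a_i\|_2\le51\,\kappa\epsilon. \tag{5}$$

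*The algorithm uses $O(MLN\,Q^2\log 2N)$ exact arithmetic operations, including square roots, where $Q=O(\log(2D/\tau))$.*

If a noise bound $0<\epsilon\le\eta\sigma$ is known, one may take $\tau=\epsilon/\eta$. Nothing about $A$ then needs to be supplied.

Say that $Y$ *represents* endmember $i$ if some column of $Y$ has $i$th abundance at least $0.98$. Let $U(Y)$ be the set of endmembers that $Y$ does not represent. The proof shows that every round at least halves $|U(Y)|$. Building the norm may hide some endmembers, because it shrinks directions that contain noise. However, the total shrinkage is proportional to $|U(Y)|$ rather than to $N$. So few endmembers are hidden, and the selection step finds all the others.

The hypotheses of Theorem 1 are in force through Sec. 3.3. Let $d_i^T$ be the $i$th row of $A^\dagger$. We will repeatedly use

$$\|d_i\|_2\le1/\sigma,\qquad |d_i^Tx[n]-s_i[n]|\le\eta,\qquad \|A^\dagger x[n]\|_2\le1+\eta. \tag{6}$$

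Every matrix $E$ below satisfies $E\succeq\tau^2I$. Thus, for any $u$ returned by MP,

$$\|v[n]\|_E\le\eta,\qquad |u^Tv[n]|\le\eta. \tag{7}$$

### 3.1. Building the Norm

Let $\mathcal J=\{Yc:\|c\|_1\le2\}$. When $Y$ is empty, $\mathcal J=\{0\}$ and terms involving $Y$ are omitted.

> **Algorithm 2: Metric$(Y)$**
>
> 1. Set $E=4^Q\tau^2I$.
> 2. Perform $Q$ stages, each consisting of the following steps.
>    - Set $E\leftarrow E/4+YY^T/K$.
>    - For $n=1,\ldots,L$: while $\mathrm{MP}(x[n],\mathcal J,E,1)$ rejects, set $E\leftarrow E+\hat r\hat r^T$.
>
> **output:** $E$.

The term $YY^T/K$ serves only to make MP converge quickly.

**Lemma 2** *Suppose $K\le N$ and let $U=U(Y)$. Each stage has at most $33|U|$ rejections. At the end, $\operatorname{dist}_E(x[n],\mathcal J)\le1$ for all $n$. Moreover, all but at most $|U|/2$ of the $N$ endmembers $i$ satisfy*

$$|d_i^T(Yc+r)|\le0.1+5\|c\|_\infty+41\|r\|_E\quad\text{whenever }\|c\|_1\le4,\ r\in\mathbb R^M. \tag{8}$$

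We call an endmember *visible* if it satisfies (8).

*Proof of Lemma 2:* Initially every pixel is within distance $1$ of $\mathcal J$. Suppose this holds before a stage. For each $j\in U$, use its pure pixel and (7) to write $a_j=z_j+b_j$, with $z_j\in\mathcal J$ and $\|b_j\|_E\le1+\eta$. Keep these vectors fixed during the stage. Its first step at most doubles all norms, so after that step

$$\Psi:=\sum_{j\in U}\|b_j\|_E^2\le4(1+\eta)^2|U|.$$

Consider a rejection returning $u$. Put

$$\mu=\max_{1\le l\le N}|u^Ta_l|,\qquad \beta=\max_{z\in\mathcal J}u^Tz=2\|Y^Tu\|_\infty.$$

By (4) and (7),

$$\mu>\beta+1/2-\eta. \tag{9}$$

Suppose $\mu$ were attained at an endmember represented by a column $y$ of $Y$. Then $\beta/2\ge|u^Ty|\ge0.96\mu-\eta$, so $\mu\le\beta+2\eta$, contradicting (9). Hence $\mu$ is attained at some $j\in U$, and

$$|u^Tb_j|\ge\mu-\beta>1/2-\eta.$$

The Sherman–Morrison formula gives $(E+\hat r\hat r^T)^{-1}=E^{-1}-uu^T/2$. The update therefore lowers $\Psi$ by at least $(1/2-\eta)^2/2$, so there are at most $33|U|$ rejections. Updates only decrease distances, so an accepted pixel stays within distance $1$ of $\mathcal J$ for the rest of the stage. This restores the induction hypothesis.

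Next we prove (8). Each update vector is $\hat r=(x[n]-z)/\|x[n]-z\|_E$, where $z\in\mathcal J$ and the denominator exceeds $1$. By (6), $\|A^\dagger\hat r\|_2\le3(1+\eta)$.

Let $p_i$ be the contribution of all the terms $\hat r\hat r^T$ to the final value of $d_i^TEd_i$. Each stage divides all earlier terms by $4$, so the weights of the stages sum to at most $4/3$. Consequently,

$$\sum_{i=1}^Np_i\le\tfrac43\cdot33|U|\cdot9(1+\eta)^2\le400|U|,$$

$$d_i^TEd_i\le\tau^2/\sigma^2+\tfrac43(1+\eta)^2+p_i\le3+p_i.$$

For each represented endmember, designate one column of $Y$ that represents it. These columns are distinct, so at most $K-(N-|U|)\le|U|$ columns remain. Let $m_i$ be the sum of the $i$th abundances of the remaining columns. Then $\sum_im_i\le|U|$.

At most $|U|/4$ indices have $p_i>1600$, and at most $|U|/4$ have $m_i>4$. Take any other index $i$. By (3), $|d_i^Tr|\le41\|r\|_E$. Columns designated for endmembers other than $i$ have $i$th abundance at most $0.02$. The $i$th abundances of all other columns sum to at most $1+m_i\le5$. Thus (6) gives

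$$|d_i^TYc|\le(0.02+\eta)\|c\|_1+5\|c\|_\infty,$$

which proves (8). □

### 3.2. Selecting a New List

Now fix $Y$ and $E=\mathrm{Metric}(Y)$. Define the representation cost

$$\Phi(x)=\min_{\|c\|_1\le2}\ \|c\|_2^2+\|x-Yc\|_E^2. \tag{10}$$

Set $\rho=10^{-3}$, $\Lambda=6/\rho$, and

$$\mathcal H=\{Yc:\|c\|_1\le4,\ \|c\|_\infty\le\rho\}.$$

For a list $Y'$, let $\mathcal C(Y')=\operatorname{conv}(\{0\}\cup Y')+\mathcal H$.

> **Algorithm 3: Select$(Y,E)$**
>
> 1. For every $n$, compute $\phi_n$ with $|\phi_n-\Phi(x[n])|\le\eta$ by Frank–Wolfe iterations. Let $Y'$ be empty.
> 2. For $n=1,\ldots,L$: while $\mathrm{MP}(x[n],\mathcal C(Y'),E,8\rho)$ rejects and returns $u$, append to $Y'$ a pixel $x[\hat n]$ with
>
> $$\hat n\in\arg\max_{1\le m\le L}\ \Lambda u^Tx[m]+\phi_m. \tag{11}$$
>
> **output:** $Y'$.

The linear term in (11) forces a new selection, and the second term penalizes mixtures. The numbers $\phi_m$ are computed only once per round, so each selection costs one matrix–vector product.

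**Lemma 3** *Suppose $K\le N$. The list $Y'$ has at most $N$ columns and represents every visible endmember. In particular, $|U(Y')|\le|U(Y)|/2$.*

*Proof of Lemma 3:* Give pairs $(c,r)$ the Euclidean norm $\|(c,r)\|^2=\|c\|_2^2+\|r\|_E^2$. Let $c_j$ attain (10) at $a_j$, and put

$$w_j=(c_j,\ a_j-Yc_j),\qquad w(s)=\sum_js_jw_j,\qquad V(s)=\sum_js_j\|w_j-w(s)\|^2.$$

For an abundance vector $s$, the coefficients $\sum_js_jc_j$ are feasible in (10). Hence

$$\Phi(As)\le\|w(s)\|^2=\sum_js_j\Phi(a_j)-V(s). \tag{12}$$

We first show that each selected pixel has small variance $V$. Lemma 2 gives $\Phi(x[n])\le5$. The function $\sqrt\Phi$ is $1$-Lipschitz in $\|\cdot\|_E$, so (7) gives

$$|\phi_n-\Phi(As[n])|\le\eta+\eta(2\sqrt5+\eta)\le6\eta.$$

Let $F(x)=\Lambda u^Tx+\Phi(x)$. The score of pixel $n$ in (11) is then within $(\Lambda+6)\eta$ of $F(As[n])$. Compare a selected pixel, of abundance $s$, with the pure pixels. Together with (12), this yields

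$$\max_jF(a_j)-2(\Lambda+6)\eta\ \le\ F(As)\ \le\ \max_jF(a_j)-V(s).$$

Therefore

$$V(s)\le2(\Lambda+6)\eta\le\rho^2/4. \tag{13}$$

Next we count the selections. By (13), each selected pixel can be labelled with an index $j$ such that $\|w_j-w(s)\|\le\rho/2$. We claim that the labels are distinct.

Suppose $y'$ is selected after the rejection of $x[n]$. The numbers $\phi_m$ differ from one another by at most $6$, so (11) gives $u^Ty'\ge u^Tx[n]-\rho$. By (3) and (4), just before $y'$ is appended,

$$\operatorname{dist}_E(y',\mathcal C(Y'))>3\rho. \tag{14}$$

Suppose an earlier selection $y$ has the same label, and let $s,s'$ be the abundances of $y,y'$. The pair $(c,r)=w(s')-w(s)$ has norm at most $\rho$. It also satisfies $\|c\|_1\le4$ and $A(s'-s)=Yc+r$. Thus $y+Yc\in\mathcal C(Y')$, while

$$\|y'-y-Yc\|_E\le\rho+2\eta.$$

This contradicts (14). Hence the loop terminates after at most $N$ selections.

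Finally, let $i$ be visible. Its pure pixel was eventually accepted, and $\mathcal C(Y')$ only grows. That pixel therefore equals $z+Yc+r$, where

$$z\in\operatorname{conv}(\{0\}\cup Y'),\qquad \|c\|_1\le4,\qquad \|c\|_\infty\le\rho,\qquad \|r\|_E\le8\rho.$$

Applying (6) and (8), we obtain

$$d_i^Tz\ge1-\eta-0.1-333\rho>0.56.$$

So some column of $Y'$ has an abundance vector $s$ with $s_i>1/2$.

For $j\ne i$, apply (8) to the pair $w_i-w_j$. By the Cauchy–Schwarz inequality,

$$1=d_i^T(a_i-a_j)\le0.1+42\|w_i-w_j\|.$$

Hence $\|w_i-w_j\|\ge1/50$, and

$$V(s)=\sum_{j<l}s_js_l\|w_j-w_l\|^2\ge\frac{s_i(1-s_i)}{2500}.$$

Since $s_i>1/2$, (13) gives $1-s_i\le1250\rho^2<0.02$. Thus $Y'$ represents $i$. □

### 3.3. Refinement and Total Cost

The rounds deliver a fixed purity. One further linear selection per endmember makes the error proportional to the noise.

> **Algorithm 4: Refine$(Y)$**
>
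> Set $E_k=4^k\tau^2I+YY^T/K$ for $k=0,\ldots,Q$. For each column $y_i$ of $Y$:
>
> 1. Let $\mathcal C_i=\{Yc:c_i=0,\ \|c\|_1\le4\}$, where $c_i$ is the $i$th entry of $c$.
> 2. Find the largest $k$ for which $\mathrm{MP}(y_i,\mathcal C_i,E_k,1/2)$ rejects, and take the returned $u$.
> 3. Output a pixel maximizing $u^Tx[n]$.

*Proof of Theorem 1:* By Lemma 3, after round $\ell\ge1$ we have $|U(Y)|\le N/2^\ell$ and $N/2\le K\le N$. The loop thus stops within $\log_2N+2$ rounds. At that point $2^\ell>2K\ge N$, so $U(Y)$ is empty and $K=N$. Order the columns so that $y_i$ represents endmember $i$.

*Accuracy.* Fix $i$. If $2^k\tau\le\sigma$, then (6) gives $(d_i^TE_kd_i)^{1/2}\le1.5$. Also, for every $z\in\mathcal C_i$,

$$d_i^T(y_i-z)\ge0.98-\eta-4(0.02+\eta)>0.89.$$

By (3), the $E_k$-distance from $y_i$ to $\mathcal C_i$ exceeds $1/2$, so the test rejects.

Now $\tau\le\sigma$ and $2^Q\tau\ge2(\sigma-\epsilon)>\sigma$. Hence a rejecting index exists, and the largest one satisfies $2^k\tau>\sigma/2$. By (4), its vector $u$ obeys

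$$\|u\|_2\le2/\sigma,\qquad \beta:=u^Ty_i>\tfrac14+4\max_{j\ne i}|u^Ty_j|.$$

Let $\mu=\max_j|u^Ta_j|$. For every $j$,

$$|u^Ta_j-u^Ty_j|\le0.04\mu+2\eta.$$

It follows that $\mu\le1.05\beta$, and then that each of these differences is at most $0.05\beta$. For $j\ne i$ we obtain

$$u^T(a_i-a_j)\ge0.95\beta-0.3\beta>0.16.$$

The output pixel scores at least as high as a pure pixel of endmember $i$. Its abundance therefore satisfies

$$0.16(1-s_i)\le2\epsilon\|u\|_2\le4\epsilon/\sigma.$$

This is the first bound in (5). The second follows from $\|x[\hat n_i]-a_i\|_2\le\epsilon+2D(1-s_i)$ and $\kappa\ge1$.

*Cost.* Store $E^{-1}$ as a multiple of $I$ minus a sum of rank-one terms. Division of $E$ by $4$ rescales this representation, and adding $YY^T/K$ takes $K$ Sherman–Morrison updates. By Lemma 2 there are $O(NQ)$ terms, so applying $E^{-1}$ costs $O(MNQ)$.

We also store all $E$-inner products between columns of $Y$ and $Y'$. Maintaining them costs $O(MNQ)$ per rank-one update or new column. Each call to MP, and each computation of a number $\phi_n$, begins by forming the inner products of the given pixel with itself and with these columns. This also costs $O(MNQ)$.

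After this preparation, an iteration costs only $O(N)$. To see this, store the iterate through its coefficients and its inner products with the columns. For each polytope above, a linear maximizer is found from the largest correlations and uses at most $4/\rho+1=O(1)$ columns. The stored inner products then give the line search and the update in $O(N)$ operations.

There are $O(N)$ iterations per call. Indeed, $E\succeq YY^T/K$ implies $\|y\|_E\le\sqrt K$ for each column $y$ of $Y$. Throughout Algorithms 2 and 3, every pixel is within distance $2$ of $\mathcal J$. Thus $R=O(\sqrt N)$ in every call to MP, including those in Algorithm 4. The same diameter bound holds for the polytope $\{(c,Yc):\|c\|_1\le2\}$ underlying (10). All tolerances are absolute constants, so the bounds of Sec. 2.2 give the claim.

Each call therefore costs $O(MNQ+N^2)=O(MNQ)$. A round has $O(LQ)$ calls and updates, and at most $N$ selections of cost $O(ML)$ each. Its total cost is $O(MLNQ^2)$. Refinement has $O(NQ)$ calls and updates and $N$ selections, so it costs no more than a round. Multiplying by $O(\log 2N)$ rounds completes the proof. □

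### 3.4. Reducing the Number of Bands

**Corollary 1** *Assume model (1), the pure pixel assumption, and $4\epsilon/\eta\le\tau\le\sigma$ with $\tau>0$. Given $N$ and $\tau$, a randomized algorithm attains (5), with both bounds multiplied by $4$, with probability at least $0.9$. It uses $\tilde O(ML+LN^2)$ operations, where logarithmic factors in $M$, $L$ and $D/\tau$ are hidden.*

*Proof of Corollary 1:* We use the fast Johnson–Lindenstrauss transform of [10]. For any fixed set of $P$ vectors, this random map $\Pi$ preserves all their norms within a factor $1\pm0.1$, with probability at least $0.9$. It does not depend on the vectors, has $O(\log P\log^4M)$ rows, and can be applied in $O(M\log M)$ operations.

Apply it to the $L$ noise vectors and to a $0.1$-net of the unit sphere of the range of $A$, of size at most $21^N$. On that range, $\Pi$ then has norm at most $1.1/0.9$ and smallest singular value at least $0.9-0.1(1.1/0.9)>1/2$.

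The data $\Pi X$ satisfy (1) with the same abundances, noise at most $2\epsilon$, and $\sigma_{\min}(\Pi A)\ge\sigma/2$. Run SD-CMP on them with parameter $\tau/2$, stopping it if it exceeds the operation bound of Theorem 1. Return the corresponding original pixels. □

## 4. CONNECTION TO EXISTING ALGORITHMS

Three elementary examples show how Theorem 1 compares with the algorithms of [3] and with the limits of the problem.

**Proposition 1** *Consider model (1) under the pure pixel assumption.*

*(a) For every $N\ge2$, there is an instance with $\kappa=1$, $\epsilon=\sigma\sqrt{2/N}$ and $\operatorname{rank}X=N$ in which any $N$ linearly independent pixels include one with abundance vector $\mathbf 1/N$.*

*(b) For every $N\ge2$, at $\epsilon=\sigma/\sqrt2$ no algorithm can guarantee $N$ pixels with $s_i[\hat n_i]>1/2$ for all $i$.*

*(c) Already for $N=3$, every estimator has worst-case error $\Omega(\kappa\epsilon)$ on a family with arbitrarily large $\kappa$ and arbitrarily small $\epsilon/\sigma$.*

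*Proof of Proposition 1:* For (a), let $a_i=\sigma e_i\in\mathbb R^{N+1}$, and let $\bar a$ be their mean, so $\|\bar a\|_2=\sigma/\sqrt N$. Observe the pure pixels as $a_i-\bar a$. Observe one uniform mixture as $(\sigma/\sqrt N)e_{N+1}$. All noise norms are at most $\sigma\sqrt{2/N}$. The pure pixels have rank $N-1$, and the mixture raises the rank to $N$.

For (b), take $A=\sigma I$. Observe $a_3,\ldots,a_N$ and three copies of $(a_1+a_2)/2$. Any two of the copies can be the pure pixels of $a_1$ and $a_2$, with the third an equal mixture.

For (c), let $0<2\epsilon\le b\le1$ and $\theta=\epsilon/b$. Observe the four pixels

$$a_1=(1,0,1),\quad a_2=(-1,0,1),\quad a_3=(0,b,1),\quad a_3'=(\theta,b,1).$$

The point $a_3'$ is within $\epsilon$ of $(1-\theta)a_3+\theta a_1$. The point $a_3$ is within $\epsilon$ of $(a_3'+\theta a_2)/(1+\theta)$. So both $[a_1,a_2,a_3]$ and $[a_1,a_2,a_3']$ explain the data. Both have $\sigma=\Theta(b)$ and $\kappa=\Theta(1/b)$, and every estimate errs by at least $\theta/2$ for one of them. □

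On the instance in (a), SD-SOMP returns linearly independent pixels, and SD-ReOMP does so with probability one. Both therefore miss an endmember. Boosting cannot help, since every run fails. Linear preconditioning cannot help either, since it preserves the dependence among the pure pixels. Parts (b) and (c) show that the tolerance and the error in Theorem 1 have the best possible worst-case order.

Several other methods avoid orthogonal nulling.

- The successive nonnegative projection algorithm [11] projects onto convex hulls. Its published full-rank bounds are those of SPA; see [12], which also proves that the error bound of SPA is tight.
- The linear programming method of Arora et al. [13] has a tolerance that is quadratic in a normalized separation parameter.
- Self-dictionary linear programs [14, 15] have $L^2$ variables. Their bounds, stated in the $\ell_1$ norm, either require a gap between pure and mixed pixels or lose a factor $N$.
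- Nguyen, Fu and Wu [16] use Frank–Wolfe iterations to reduce the memory needed by a convex self-dictionary model.

The individual ingredients of SD-CMP also have precedents. Selection by a strongly convex score is the principle behind [5], and (10) is a constrained elastic net [17]. Testing a point against the current hull and then maximizing a separating functional is Clarkson's scheme [18], with an approximate version in [19]. Rank-one ellipsoid updates are classical in rounding [20], and a geometrically decreasing ridge appears in [21]. The new step is Lemma 2. It charges the distortion of the norm only to the endmembers still missing, which makes the halving argument work at a constant noise level.

## 5. CONCLUSION AND DISCUSSION

For linearly independent endmembers with pure pixels and bounded noise, greedy pursuit can match the recovery guarantee of the combinatorial SD-MMV problem up to constants. Given one scale parameter, it finds the number of endmembers and attains order-optimal tolerance and error, at a cost within logarithmic factors of SPA.

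The result concerns orders of growth. The constant $\eta$ is very small, the constant in the operation count is correspondingly large, and we make no claim about empirical performance or finite-precision stability. Obtaining practical constants remains open. So does removing the term $LN^2$ from Corollary 1, which would give nearly linear time for all $N$.

## 6. REFERENCES

[1] E. Esser, M. Möller, S. Osher, G. Sapiro, and J. Xin, "A convex model for nonnegative matrix factorization and dimensionality reduction on physical space," *IEEE Trans. Image Process.*, 2012.

[2] E. Elhamifar, G. Sapiro, and R. Vidal, "See all by looking at a few: Sparse modeling for finding representative objects," in *Proc. CVPR*, 2012.

[3] X. Fu, W.-K. Ma, T.-H. Chan, J. M. Bioucas-Dias, and M.-D. Iordache, "Greedy algorithms for pure pixels identification in hyperspectral unmixing: A multiple-measurement vector viewpoint," in *Proc. EUSIPCO*, 2013.

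[4] X. Fu, W.-K. Ma, T.-H. Chan, and J. M. Bioucas-Dias, "Self-dictionary sparse regression for hyperspectral unmixing: Greedy pursuit and pure pixel search are related," *IEEE J. Sel. Topics Signal Process.*, 2015; arXiv:1409.4320.

[5] N. Gillis and S. A. Vavasis, "Fast and robust recursive algorithms for separable nonnegative matrix factorization," *IEEE Trans. Pattern Anal. Mach. Intell.*, 2014.

[6] N. Gillis and W.-K. Ma, "Enhancing pure-pixel identification performance via preconditioning," *SIAM J. Imaging Sci.*, 2015.

[7] N. Gillis and S. A. Vavasis, "Semidefinite programming based preconditioning for more robust near-separable nonnegative matrix factorization," *SIAM J. Optim.*, 2015.

[8] E. G. Gilbert, "An iterative procedure for computing the minimum of a quadratic form on a convex set," *SIAM J. Control*, 1966.

[9] M. Jaggi, "Revisiting Frank–Wolfe: Projection-free sparse convex optimization," in *Proc. ICML*, 2013.

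[10] N. Ailon and E. Liberty, "An almost optimal unrestricted fast Johnson–Lindenstrauss transform," *ACM Trans. Algorithms*, 2013.

[11] N. Gillis, "Successive nonnegative projection algorithm for robust nonnegative blind source separation," *SIAM J. Imaging Sci.*, 2014.

[12] G. Barbarino and N. Gillis, "On the robustness of the successive projection algorithm," arXiv:2411.16195.

[13] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization – provably," in *Proc. STOC*, 2012.

[14] N. Gillis and R. Luce, "Robust near-separable nonnegative matrix factorization using linear optimization," *J. Mach. Learn. Res.*, 2014.

[15] T. Mizutani, "Refinement of Hottopixx method for nonnegative matrix factorization under noisy separability," arXiv:2109.02863.

[16] T. Nguyen, X. Fu, and R. Wu, "Memory-efficient convex optimization for self-dictionary separable nonnegative matrix factorization: A Frank–Wolfe approach," arXiv:2109.11135.

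[17] H. Zou and T. Hastie, "Regularization and variable selection via the elastic net," *J. R. Stat. Soc. B*, 2005.

[18] K. L. Clarkson, "More output-sensitive geometric algorithms," in *Proc. FOCS*, 1994.

[19] P. Awasthi, B. Kalantari, and Y. Zhang, "Robust vertex enumeration for convex hulls in high dimensions," in *Proc. AISTATS*, 2018.

[20] L. G. Khachiyan, "Rounding of polytopes in the real number model of computation," *Math. Oper. Res.*, 1996.

[21] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, and A. Sidford, "Single pass spectral sparsification in dynamic streams," in *Proc. FOCS*, 2014.
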